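\documentclass[12pt]{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,mathtools,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\Hc}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\skw}{\operatorname{skw}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sig}{\underline{\sigma}}
\newcommand{\eps}{\underline{\varepsilon}}
\newcommand{\Id}{\underline I}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trans}{\mathsf T}

\begin{document}

\title[Stress Locking]{Stress Locking in Cell-Centered Nearly Incompressible Elasticity}
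\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schemes with one displacement vector per cell or node can approximate the displacement uniformly in the Lam\'e ratio. We prove that their stress can nevertheless diverge for a smooth exact solution. We consider homogeneous clamped bodies on uniform cubic voxel grids, discretized by the multipoint stress control volume method (on Lipschitz voxel domains) or by cube-symmetric eight-node bricks such as \(Q_1\)--\(P_0\) and \(\bar B\). If the boundary contains a flat piece with normal \((1,1,3)\) and \(\lambda/\mu\ge h^{-4}\), then the \(L^2\) norm of the computed stress is at least \(c/h\) for every smooth load outside a proper closed subspace. On every smooth body of positive curvature, the maximal stress is at least \(ch^{-1/2+\epsilon}\) for \(\lambda/\mu\ge h^{-2}\), provided that one component of the wall shear is nonzero at one specified point. The cause is a spurious pressure wave. A parity argument shows that every consistent, translation-invariant, point-symmetric collocated volumetric stencil of finite width either locks the displacement or has such a wave. For the multipoint scheme, averaging the stress over each cell restores an error estimate that is uniform in the Lam\'e ratio.
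\end{abstract}

\maketitle

\section{Introduction}

A principal reason for using mixed methods in nearly incompressible elasticity is that they deliver an accurate stress. Multipoint stress methods aim to keep this advantage at the cost of a displacement method \cite{aknY,fuzhao,yazici}. They eliminate stress and rotation around each vertex, solve for one displacement vector per cell, and recover the stress locally. Fu and Zhong \cite{fuzhong} recently described the three-dimensional control volume scheme, built a preconditioner for it, and observed first-order convergence of the recovered stress on the unit cube at \(\lambda/\mu=10^8\). Their analysis splits the reduced energy into a shear form and \(\lambda\) times the square of a vertex divergence.

That divergence is the mean divergence of the trilinear interpolant of the cell values. The scheme therefore shares its volumetric constraint with the \(Q_1\)--\(P_0\) brick and the \(\bar B\) method \cite{malkushughes,hughes}, whose checkerboard pressures are well known \cite{sani}. Boland and Nicolaides \cite{boland} showed in two dimensions that the inf--sup constant degenerates even after the checkerboard is removed, so that the pressure approximation can fail for suitably chosen data. On the other hand, displacements and smoothed pressures converge on rectangular domains \cite{johnson,pitkaranta}. An inf--sup estimate concerns the worst load on each grid. It does not tell whether a fixed smooth solution with homogeneous boundary data ever excites the instability.

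We show that it does, on the voxel grids by which Cartesian schemes represent a general body. Consider a homogeneous clamped body whose boundary contains a flat piece with normal \((1,1,3)\), for instance a cube with one corner cut off. For \(\lambda/\mu\ge h^{-4}\) and all smooth loads outside a proper closed subspace, the \(L^2\) norm of the stress grows at least like \(h^{-1}\), while the displacement converges in \(H^1\) (Theorem~\ref{thm:flat}). A flat piece is not needed for pointwise divergence. On a smooth body of positive curvature, the maximal stress grows at least like \(h^{-1/2+\epsilon}\) once \(\lambda/\mu\ge h^{-2}\), unless a component of the wall shear vanishes at a specified point (Theorem~\ref{thm:curved}). A twisted ball with a cubic polynomial displacement is an example. Both results hold for the multipoint scheme, provided the cells around each vertex are connected through faces, and for all bricks satisfying Assumption~\ref{ass:shear}. We know of no earlier proof of stress divergence for these schemes with a smooth solution and homogeneous boundary data.

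The mechanism is a conversion of wall shear into a checkerboard wave at the staircase boundary. In three dimensions the symbol of the divergence vanishes to second order at the checkerboard frequency, so a large pressure is needed to balance this wave. The strength of the conversion is a single constant determined by a half-space problem, as in the theory of wall laws \cite{jager}. We prove that the constant is nonzero, by Wiener--Hopf factorization for bricks and by an explicit calculation for the multipoint scheme. Test functions built from the half-space solution then give the lower bounds.

One may hope to remove the spurious waves with a wider stencil. We prove that this is impossible for consistent, translation-invariant and point-symmetric collocated stencils: each of them locks either the displacement or the stress, in the worst-case sense of \cite{babuskasuri} (Theorem~\ref{thm:dichotomy}). We also determine which staggerings of the components admit a centered divergence without spurious waves (Theorem~\ref{thm:parity}). The idea of counting zeros of a symbol on the frequency torus comes from the fermion doubling theorem \cite{nielsen,karsten}; related invariants of acoustic phonons appear in \cite{park}. Finally, we show that the cell averages of the multipoint stress satisfy an error bound uniform in \(\lambda\) on every Lipschitz voxel domain (Theorem~\ref{thm:average}). This is a counterpart of the pressure smoothing in \cite{johnson,pitkaranta}.

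Section~\ref{sec:model} describes the schemes, and Section~\ref{sec:obstruction} proves the obstruction. The lower bounds are established in Section~\ref{sec:analysis}, and cell averages are treated in Section~\ref{sec:average}.

\section{Model problem and eight-point discretizations}\label{sec:model}

We first describe a class of schemes by the properties that the analysis uses, and then show that the multipoint stress method belongs to it.

\subsection{Elasticity on a voxel grid}

Let \(\Omega\subset\R^3\) be a bounded Lipschitz domain. We scale the shear modulus to \(\mu=1\), take a constant \(\lambda\ge1\), and consider
\begin{equation}\label{eq:pde}
 -\dv\sig=\bm f,\qquad \sig=2\eps(\bm u)+p\Id,\qquad p=\lambda\dv\bm u,\qquad \bm u|_{\partial\Omega}=0 .
\end{equation}
The limit \(\lambda=\infty\) is the Stokes problem. The bound \(\norm{\sig}\le C\norm{\bm f}_{H^{-1}}\) holds uniformly in \(\lambda\). Unmarked norms are \(L^2\) norms, and constants in \(\lesssim\) and \(O(\cdot)\) never depend on \(h\) or \(\lambda\).

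The \emph{sites} are the points of an arbitrary translate of \(h\Z^3\). Those in \(\Omega\) are \emph{occupied} and form the set \(\Lambda_h\). A discrete displacement is a vector field on the sites that vanishes outside \(\Lambda_h\). We write \(\widetilde{\bm v}\) for its trilinear interpolant and \((\bm v,\bm z)_h=h^3\sum_y\bm v(y)\cdot\bm z(y)\). Define
\[
 T_jv=v(\cdot-h\bm e_j),\quad M_j=\frac{1+T_j}2,\quad \delta_j=\frac{1-T_j}h,\quad
 B_jv=\int_0^1v(\cdot-\theta h\bm e_j)\,d\theta,
\]
so that \(\delta_j=B_j\partial_j\). With \(\{i,j,l\}=\{1,2,3\}\), the vertex divergence is
\begin{equation}\label{eq:div}
 \dv_h\bm v=\sum_i\delta_iM_jM_lv_i .
\end{equation}
Its value at \(y\) is the mean of \(\dv\widetilde{\bm v}\) over the \emph{block} \(Q_y=y-[0,h]^3\). A block is \emph{full} if its eight corners are occupied. The schemes have the form
\begin{equation}\label{eq:scheme}
 s_\lambda(\bm u_h,\bm v)+(p_h,\dv_h\bm v)_h=(\bm f_h,\bm v)_h\quad\forall\bm v,\qquad
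 \omega p_h=\lambda\dv_h\bm u_h .
\end{equation}
Here \(\omega\in[\frac18,1]\) equals one on full blocks, and \(\bm f_h(y)\) is a weighted mean of \(\bm f\) within distance \(O(h)\) of \(y\).

\begin{assumption}[Shear form and stress]\label{ass:shear}
The form \(s_\lambda\) is a sum of symmetric block forms \(s_{\lambda,Q}\) in the corner values. The form \(h^{-1}s_{\lambda,Q}\) depends only on \(\lambda\) and on the set of occupied corners, and has a limit \(h^{-1}s_{\infty,Q}\). Moreover:
\begin{enumerate}
\item[(i)] \(\norm{\eps(\widetilde{\bm v})}_Q^2\lesssim s_{\lambda,Q}(\bm v,\bm v)\lesssim\norm{\nabla\widetilde{\bm v}}_Q^2\) and \(|(s_{\lambda,Q}-s_{\infty,Q})(\bm v,\bm v)|\lesssim\lambda^{-1}\norm{\nabla\widetilde{\bm v}}_Q^2\);
\item[(ii)] the limit forms are equivariant under the symmetries of the cube;
\item[(iii)] \(s_{\infty,Q}(\bm v,\bm z)=2(\eps(\widetilde{\bm v}),\eps(\bm z))_Q\) if \(Q\) is full and \(\bm z\) is affine;
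\item[(iv)] the computed stress satisfies \(h^3|p_h(y)|^2+s_{\lambda,Q_y}(\bm u_h,\bm u_h)\lesssim\norm{\sig_h}_{Q_y}^2\).
\end{enumerate}
\end{assumption}

We call the scheme a \emph{brick} if \(\omega=1\) and the same form is used on every block. The \(Q_1\)--\(P_0\) element has \(s_{\lambda,Q}=2\norm{\eps(\widetilde{\bm v})}_Q^2\) and \(\sig_h=2\eps(\widetilde{\bm u}_h)+p_h\Id\). The \(\bar B\) element is obtained by replacing the trace of the strain by its block mean in both formulas. Both satisfy the assumption, since the mean of \(\tr\sig_h\) is \((3+2/\lambda)p_h\).

By (i) and Korn's inequality on \(\R^3\), \(s_\lambda(\bm v,\bm v)\simeq\norm{\nabla\widetilde{\bm v}}^2\). Define \(A_h\) by \((A_h\bm v,\bm z)_h=s_\infty(\bm v,\bm z)\), and let \(A\) be the corresponding operator when all sites are occupied. If \(\bm w_h\) consists of the means of \(\bm w\) over the cubes of side \(h\) centered at the sites, then (i), (iii) and the Poincar\'e inequality give
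\begin{equation}\label{eq:consistency}
 \bigl|(\bm z,A\bm w_h)_h-2(\eps(\widetilde{\bm z}),\eps(\bm w))\bigr|
 \lesssim h\norm{\nabla\widetilde{\bm z}}_{L^{r'}}\norm{\nabla^2\bm w}_{L^r},\qquad r=1,2 .
\end{equation}
For a fixed smooth \(\bm w\), the error is likewise \(O(h)\norm{\nabla\widetilde{\bm z}}\) if each component of \(\bm w_h\) is obtained by a fixed combination of the \(T_j\) and \(B_j\) with total weight one.

\subsection{The multipoint stress scheme}

The cells are the cubes of side \(h\) centered at the occupied sites, and \(\Omega_h\) is the interior of their union. The interaction regions are the sets \(\D=Q\cap\Omega_h\). Each has one subcell for every occupied corner of \(Q\). \emph{For this scheme we always assume that the occupied corners of each block are connected by edges of the block.} This holds if \(\Omega_h\) is Lipschitz, as required in \cite{fuzhong}. It also holds if \(\Omega\) is a ball, because \(|y|^2\) agrees with an affine function on the corners of a block.

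A discrete stress is constant on subcells, and its \(j\)th column agrees on two subcells of \(\D\) that are adjacent in direction \(j\). The discrete gradient \(G\bm v\) belongs to the same space. Its \(j\)th column is the difference quotient along the corresponding edge of \(Q\). If one end of that edge is unoccupied, the quotient is taken between the occupied end and the value zero at the midpoint. Rotations are skew and constant on each \(\D\). The scheme of \cite[Section~2]{fuzhong} reads
\[
 (\mathcal A\sig_h,\underline\tau)=(G\bm u_h-\underline\gamma_h,\underline\tau),\qquad
 (\sig_h,\underline\eta)=0,\qquad (\sig_h,G\bm v)=(\bm f_h,\bm v)_h
\]
for all stresses \(\underline\tau\), rotations \(\underline\eta\) and displacements \(\bm v\). Here \(2\mathcal A\underline\tau=\underline\tau-\kappa\tr(\underline\tau)\Id\) with \(\kappa=\lambda/(3\lambda+2)\), and \(\bm f_h\) is the cell mean of \(\bm f\).

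\begin{lemma}[Explicit local elimination]\label{lem:local}
Let \(\langle\cdot\rangle\) be the mean over \(\D\), and let \(\mathcal L\) be the graph Laplacian of the occupied corners, acting on functions that are constant on subcells. Then
\begin{equation}\label{eq:local}
 (\sig_h,G\bm v)_\D=2\bigl(G\bm u_h-\skw\langle G\bm u_h\rangle,G\bm v\bigr)_\D
 +\bigl((\lambda^{-1}+\tfrac14\mathcal L)^{-1}\tr G\bm u_h,\tr G\bm v\bigr)_\D .
\end{equation}
Moreover, \(\sig_h=S_\lambda G\bm u_h+p_h\Id\) on \(\D\), where \(p_h=\lambda\langle\tr G\bm u_h\rangle\), the map \(S_\lambda\) is uniformly bounded, and \(S_\lambda\underline\tau=\underline\tau+\underline\tau^\trans\) for constant \(\underline\tau\). The scheme has the form \eqref{eq:scheme} with \(\omega=|\D|/h^3\) and satisfies Assumption~\ref{ass:shear}.
\end{lemma}

\begin{proof}
Diagonal and off-diagonal entries decouple. Off the diagonal, \(\sig_h=2(G\bm u_h-\underline\gamma_h)\), and weak symmetry gives \(\underline\gamma_h=\skw\langle G\bm u_h\rangle\). On the diagonal, \((1-\kappa\tr^*\tr)\sig_h=2G\bm u_h\). The \(j\)th diagonal entry of the adjoint \(\tr^*\) averages a scalar over pairs of subcells adjacent in direction \(j\). Hence \(\tr\tr^*=3-\frac12\mathcal L\), and the Woodbury formula gives
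\[
 2(1-\kappa\tr^*\tr)^{-1}=2+\tr^*(\lambda^{-1}+\tfrac14\mathcal L)^{-1}\tr .
\]
This proves \eqref{eq:local}. The kernel of \(\mathcal L\) consists of the constants and produces the term \(p_h\Id\), as in the splitting of \cite[Lemma~4.3]{fuzhong}. On its complement the inverse equals \(4\mathcal L^{-1}+O(\lambda^{-1})\). Also \(\int_\D\tr G\bm v=h^3\dv_h\bm v\). This yields all assertions except (iv) and the lower bound in (i).

Property (iv) follows from \(\langle\tr\sig_h\rangle=(3+2/\lambda)p_h\) and \((\sig_h,G\bm u_h)_\D=(\mathcal A\sig_h,\sig_h)_\D\). For the lower bound it suffices to compare kernels. If the first term of \eqref{eq:local} vanishes on \(\bm v\), then \(\bm v\) agrees with a rigid motion at the occupied corners. If \(Q\) is not full, this motion vanishes at the midpoints of at least three edges of \(Q\). They lie on a sphere and are not collinear, so the motion is zero. In either case \(\eps(\widetilde{\bm v})=0\) on \(Q\).
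\end{proof}

\section{A topological obstruction to stable collocated stencils}\label{sec:obstruction}

In this section the dimension is any \(d\ge2\), and stencils have arbitrary finite width. We first treat a single divergence stencil and then reduce general volumetric energies to that case.

\subsection{Centered divergence stencils}

Place the pressure on \(\Z^d\) and the \(i\)th displacement component on \(\Z^d+\bm o_i/2\), where \(\bm o_i\in\Z^d\). A \emph{centered divergence} is an operator \(\sum_i\sum_xc_i(x)u_i(\cdot+x)\), where \(c_i\) is real, odd and finitely supported in \(\Z^d+\bm o_i/2\), and \(\sum_xc_i(x)x=\bm e_i\). Up to the factor \(\mathrm i\), its symbol is the real vector field
\[
 b_i(\theta)=\sum_xc_i(x)\sin(x\cdot\theta),\qquad \bm b(\theta)=\theta+O(|\theta|^3).
\]
A \emph{spurious wave} is a zero of \(\bm b\) outside \(2\pi\Z^d\).

\begin{theorem}[Admissible staggerings]\label{thm:parity}
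A centered divergence without spurious waves exists if and only if \(\det(\bm o_1,\dots,\bm o_d)\) is odd.
\end{theorem}

\begin{proof}
Let \(O\) be the matrix with rows \(\bm o_i\). Since \(b_i(\theta+2\pi\bm e_j)=(-1)^{O_{ij}}b_i(\theta)\), the symbol is a section of a real vector bundle of rank \(d\) over the torus \(\R^d/2\pi\Z^d\). For sections with only nondegenerate zeros, the parity of the number of zeros depends only on the bundle \cite[Chapter~2]{guillemin}. The section with components \(\sin((\bm o_i\cdot\theta-\varphi_i)/2)\) vanishes where \(O\theta=\varphi\) on the torus. It has \(|\det O|\) nondegenerate zeros if \(\det O\ne0\), and none for almost every \(\varphi\) if \(\det O=0\). A symbol without spurious waves has exactly one zero, which is nondegenerate. Thus \(\det O\) must be odd.

Conversely, only \(O\) modulo 2 matters, and elementary matrices generate \(GL_d(\mathbb F_2)\). We may therefore assume \(\det O=1\). The odd section with components \(2\sin(\bm o_i\cdot\theta/2)\) vanishes only at the origin of the torus, where its derivative is \(O\). In a small ball, multiply it by a matrix depending smoothly on \(|\theta|\) that passes from \(O^{-1}\) to the identity through invertible matrices. The new section is odd, has the same single zero, and has the identity as derivative there. Its Fourier sums converge in \(C^1\). Their derivatives at zero can be corrected by small multiples of finitely many admissible sines. A sufficiently accurate corrected sum is the required symbol.
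\end{proof}

The MAC staggering \cite{harlow} has \(\bm o_i=\bm e_i\). For collocated components all \(\bm o_i\) coincide, and the determinant is zero.

\subsection{General volumetric energies}

Let \(D(z)\) be a matrix of real Laurent polynomials with \(d\) columns and any number of rows. In \eqref{eq:scheme} replace \(\dv_h\) by \(D_h=h^{-1}D(T_1,\dots,T_d)\), so that \(p_h\) may have several components. Let \(s_\lambda\) be any symmetric form with \(s_\lambda(\bm v,\bm v)\simeq\norm{\nabla\widetilde{\bm v}}^2\). We call \(D\) \emph{consistent} if \(D^*D(e^{\mathrm i\theta})=\theta\theta^\trans+O(|\theta|^3)\). We call it \emph{point-symmetric} if \(\norm{D_h\bm v}_h\) is invariant under \(\bm v(y)\mapsto-\bm v(-y)\) on the whole lattice.

\begin{theorem}[Displacement locking or stress locking]\label{thm:dichotomy}
If \(D\) is consistent and point-symmetric, then at least one of the following holds.
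\begin{enumerate}
\item[(a)] There are a divergence-free \(\bm u\in C_c^\infty(\Omega)\) and \(K>0\) such that, for \(\bm f=-\Delta\bm u\) and \(\lambda\ge h^{-K}\), \(\widetilde{\bm u}_h\) does not converge weakly to the exact solution \(\bm u\).
\item[(b)] The symbol of \(D\) vanishes at some \(\theta_*\notin2\pi\Z^d\). There are piecewise constant loads \(\bm f_h\), bounded in \(L^2\), and numbers \(\lambda_h\) for which the exact stresses tend to zero in \(L^2\) while \(\norm{p_h}_h\ge\frac12\).
\end{enumerate}
Suppose in addition that the rows of \(D\) are supported in \(\{0,1\}^d\) and that \(\norm{D_h\bm v}_h\) is invariant under each coordinate reflection. Then either \textup{(a)} holds, or \(\norm{D_h\bm v}_h\) is the norm of the vertex divergence \(\sum_i\delta_i\prod_{j\ne i}M_jv_i\).
\end{theorem}

\begin{proof}
Suppose that \(D\) has rank at least two over the rational functions. A combination of two rows with Laurent polynomial coefficients gives a nonzero row \(r\) with first entry zero. Let \(m\) be its order of vanishing at \(z=(1,\dots,1)\). Then \(h^{-m}r(T)\) approximates a nonzero differential operator \(r^0(\partial)\) with \(r_1^0=0\). The energy estimate gives \(\norm{h^{-m}r(T)\bm u_h}_h\lesssim h^{1-m}\lambda^{-1/2}\). For \(\lambda\ge h^{-2m}\), every weak limit is therefore annihilated by \(r^0(\partial)\). Choose \(i\) with \(r_i^0\neq0\) and \(0\ne\phi\in C_c^\infty(\Omega)\). The field \(\bm u=\partial_i\phi\,\bm e_1-\partial_1\phi\,\bm e_i\) is not annihilated, which proves (a).

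Otherwise, unique factorization gives \(D=cb\), with a column \(c\) and a row \(b\) of Laurent polynomials such that the entries of \(b\) have no common factor. If \(c\) vanished at \(\theta=0\), the quadratic term of \(D^*D\) would have a range independent of \(\theta\). Thus consistency forces \(c\ne0\) there and, after scaling, \(b(e^{\mathrm i\theta})=\mathrm i\theta^\trans+O(|\theta|^2)\). By point symmetry, \(b(1/z)\) and \(b(z)\) are proportional. They differ by a unit, so \(b(1/z)=\pm z^{-\bm o}b(z)\) for some \(\bm o\in\Z^d\). The function \(e^{-\mathrm i\bm o\cdot\theta/2}b(e^{\mathrm i\theta})\) is then even or odd, and its linear term shows that it is odd. It is the symbol of a centered divergence with \(\bm o_i=\bm o\) for all \(i\). Theorem~\ref{thm:parity} provides \(\theta_*\).

Let the first column of \(D\) vanish to order \(m\ge1\) at \(\theta_*\), and put \(\bm v=e^{-\mathrm i\theta_*\cdot y/h}\phi(y)\bm e_1\). Taylor expansion gives \(\norm{D_h\bm v}_h\simeq h^{m-1}\) and \(D_h^\trans D_h\bm v=O(h^{m-1})\). Rescale \(\bm v\) so that \(\norm{D_h\bm v}_h=1\), and set \(\bm f_h=D_h^\trans D_h\bm v\). These loads are bounded and oscillatory, so they tend to zero weakly in \(L^2\) and strongly in \(H^{-1}\). The exact stresses tend to zero uniformly in \(\lambda\). The energy estimate for \(\bm u_h-\bm v/\lambda\) gives \(\norm{p_h-D_h\bm v}_h^2\lesssim\lambda^{-1}s_\lambda(\bm v,\bm v)\). Taking \(\lambda_h\) large and passing to the real or imaginary part proves (b).

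For the last assertion, \(b_i\) vanishes at \(\theta=0\) but \(\partial_{\theta_i}b_i\) does not. Hence the support of \(b\) has width at least one in every direction. The nonzero entries of \(c\) are therefore monomials, and we may take \(b\) supported in \(\{0,1\}^d\). Reflection in direction \(j\) again changes \(b\) by a unit, whose sign is fixed by the linear term. It follows that \(1-z_j\) divides \(b_j\) and that \(1+z_j\) divides \(b_i\) for \(i\ne j\). Consistency determines the remaining constants.
\end{proof}

Point symmetry is essential, since the one-sided stencil \(\sum_i\delta_iv_i\) has no spurious wave. The loads in (b) depend on the grid. We next show that for the vertex divergence in three dimensions a fixed smooth load has a much stronger effect.

\section{Analysis of the stress on voxel grids}\label{sec:analysis}

Throughout this section \(\bm f\in C^\infty(\R^3)\), \(\lambda\ge h^{-2}\), and \((\bm u,p,\sig)\) is the Stokes solution on \(\Omega\). We put
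\[
 \bm\nu=(1,1,k),\qquad \bm t=(1,-1,0),
\]
where \emph{\(k=3\) for the multipoint scheme and \(k\) is any positive odd integer for a brick}. We first show that the displacement converges. We then solve a half-space problem and use its solution to construct test functions for \eqref{eq:scheme}.

\subsection{Convergence of the displacement}

Write \(\mathcal M=\prod_jM_jB_j\). The interpolant
\begin{equation}\label{eq:I}
 (I_h\bm w)_i=M_iB_jB_lw_i\qquad\text{satisfies}\qquad \dv_hI_h\bm w=\mathcal M\dv\bm w .
\end{equation}

\begin{lemma}[Absence of displacement locking]\label{lem:disp}
As \(h\to0\), \(\widetilde{\bm u}_h\to\bm u\) in \(H^1(\R^3)\), uniformly in \(\lambda\ge h^{-2}\). Moreover, \(\norm{p_h}_h\lesssim\lambda^{1/2}\).
\end{lemma}

\begin{proof}
Testing with \(\bm u_h\) bounds \(\norm{\nabla\widetilde{\bm u}_h}^2+\lambda\norm{\dv_h\bm u_h}_h^2\). Every weak limit is thus divergence-free and belongs to \(H_0^1(\Omega)\). For divergence-free \(\bm w\in C_c^\infty(\Omega)\), testing with \(I_h\bm w\) and using \eqref{eq:I} and \eqref{eq:consistency} identifies the limit as \(\bm u\). Furthermore,
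\[
 s_\lambda(\bm u_h-I_h\bm w,\bm u_h-I_h\bm w)\le(\bm f_h,\bm u_h-2I_h\bm w)_h+s_\lambda(I_h\bm w,I_h\bm w)\longrightarrow2\norm{\eps(\bm u-\bm w)}^2 .
\]
The right-hand side can be made arbitrarily small.
\end{proof}

\subsection{The wall problem}

The values of \(\bm\nu\cdot y\) on the sites form an arithmetic progression with step \(h\). We number these \emph{levels} by \(m\in\Z\). Since \(k\) is odd, \(\chi=(-1)^m\) is the three-dimensional checkerboard. By Assumption~\ref{ass:shear}, the symbol of \(h^2A\) is even about \((\pi,\pi,\pi)\) and equals a scalar \(\alpha>0\) there.

Suppose that exactly the levels \(m\ge1\) are occupied. Every layered field \(V_m\bm t\) satisfies \(\dv_h(V\bm t)=0\). The field \(A_h(V\bm t)\) is layered and changes sign when the first two coordinates are interchanged. Hence
\[
 h^2A_h(V\bm t)=(\W V)\bm t
\]
for a symmetric banded operator \(\W\) on sequences \((V_m)_{m\ge1}\). Its quadratic form is the sum of the block energies of \(V\bm t/|\bm t|\) for \(h=1\), with one block for each level. A layered field of this type is rigid on a block only if it is constant there. Thus \((\W V,V)\simeq\sum_{m\ge0}(V_{m+1}-V_m)^2\), where \(V_m=0\) for \(m\le0\).

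\begin{lemma}[Nonzero wall constant]\label{lem:wall}
The equation \(\W V=\chi\) has a solution
\begin{equation}\label{eq:V}
 V_m=\alpha^{-1}(-1)^m+c_*+r_m,\qquad c_*\ne0,\qquad |r_m|\lesssim\vartheta^m,\quad 0<\vartheta<1 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Bricks.} Here \(\W\) is a Toeplitz operator whose symbol is comparable to \(|1-\zeta|^2\) on \(|\zeta|=1\). By the Fej\'er--Riesz theorem the symbol equals \(\gamma(\zeta)\gamma(1/\zeta)\), where \(\gamma\) is a real polynomial whose only zero in the closed unit disc is a simple zero at \(1\). Define
\[
 \sum_{m\ge1}V_m\zeta^m=\frac{-\zeta}{(1+\zeta)\gamma(-1)\gamma(\zeta)} .
\]
Multiplication by \(\gamma(\zeta)\) gives the sequence \(\chi/\gamma(-1)\) on \(m\ge1\), and the backward shifts in \(\gamma(1/\zeta)\) turn it into \(\chi\). The poles at \(-1\) and \(1\) give the first two terms of \eqref{eq:V}. In particular \(c_*\ne0\).

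\emph{The multipoint scheme.} The block with top level \(m\) has corners on the levels \(m-(0,1,1,2,3,4,4,5)\). The number \(n_m\) of occupied corners is \(1,3,4,5,7\) for \(m=1,\dots,5\), and \(8\) afterwards. Put
\begin{align*}
 H_m&=V_m-V_{m-2}+V_{m-3}-V_{m-5},\\
 Y_m&=V_m+2V_{m-1}+V_{m-2}-V_{m-3}-2V_{m-4}-V_{m-5},\\
 Z_1&=3V_1-V_2,\qquad Z_m=2V_m-V_{m-1}-V_{m+1}\quad(m\ge2).
\end{align*}
For \(\bm v=V\bm t/\sqrt2\), the integral of \(G\bm v\) over the interaction region is \(\bm t\otimes(H_m,H_m,Y_m)/(4\sqrt2)\). The trace of \(G\bm v\) is \(\pm Z_{m-1}/\sqrt2\) on the two subcells of level \(m-1\), is \(\pm Z_{m-4}/\sqrt2\) on those of level \(m-4\), and vanishes elsewhere. On such functions \(\mathcal L\) acts as
\[
 1\quad(m=2),\qquad 2\quad(m=3,4),\qquad
 \begin{bmatrix}2&-1\\-1&3\end{bmatrix}\quad(m=5),\qquad
 \begin{bmatrix}3&-1\\-1&3\end{bmatrix}\quad(m\ge6),
\]
with the lower level listed first. Formula \eqref{eq:local} with \(\lambda=\infty\) therefore gives
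\begin{equation}\label{eq:wallform}
\begin{aligned}
 4(\W V,V)={}&\sum_{m\ge1}\bigl[16(V_{m+1}-V_m)^2+8(V_{m+3}-V_m)^2\bigr]+48V_1^2+16V_2^2+16V_3^2\\
 &-\sum_{m\ge1}\frac2{n_m}(2H_m^2+Y_m^2)\\
 &+2Z_1^2+Z_2^2+Z_3^2+\tfrac25(3Z_1^2+2Z_1Z_4+2Z_4^2)\\
 &+\tfrac14\sum_{m\ge2}(3Z_m^2+2Z_mZ_{m+3}+3Z_{m+3}^2).
\end{aligned}
\end{equation}
Write this as \(d^\trans\mathsf Kd\), where \(d_m=V_{m+1}-V_m\) for \(m\ge0\). Since \(|\skw\langle G\bm v\rangle|^2=\frac12|\langle G\bm v\rangle|^2\), the second line removes at most half of the first. Hence \(\mathsf K\ge8\) on \(\ell^2\). Expanding \eqref{eq:wallform}, we find that the leading \(5\times5\) block of \(\mathsf K\) is
\[
 \frac1{210}\begin{bmatrix}
 13904&2108&1776&-552&-348\\
 2108&9063&2157&390&-426\\
 1776&2157&7881&960&600\\
 -552&390&960&6606&1212\\
 -348&-426&600&1212&6708\end{bmatrix}.
\]
Every other entry equals \(32,6,3,-2,-1\) at distance \(0,1,2,3,4\) from the diagonal, and is zero beyond.

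The sequence \(\chi\) has differences \(d^0=(-1,2,-2,2,\dots)\), and
\[
 (\mathsf Kd^0)_m=56(-1)^{m+1}+\rho_m,\qquad \rho=\tfrac1{105}(-944,578,-582,60,-48,0,\dots).
\]
Pairing \(56(-1)^{m+1}\) with the differences of a finitely supported sequence \(U\) gives \(112(\chi,U)\). Thus \(\alpha=28\), and with \(x=\mathsf K^{-1}\rho\) the sequence \(V_m=((-1)^m-\sum_{i<m}x_i)/28\) solves \(\W V=\chi\). For large indices \(x\) is a square-summable solution of a recurrence with constant coefficients, so it decays exponentially. It remains to show that \(\sum_ix_i\neq0\).

Take \(d^1=(\frac12,\frac34,\frac34,\frac{11}{10},1,1,\dots)\). Then \(\rho\cdot d^1=-457/105\), and to three decimals
\[
 e:=\mathsf Kd^1-44(1,1,\dots)=(-1.572,\,0.105,\,0.964,\,-0.119,\,0.084,\,1.05,\,0.05,\,-0.1,\,0,\dots).
\]
We have \(|e|_{\ell^2}<2.2\) and \(|x|_{\ell^2}\le|\rho|_{\ell^2}/8<1.5\). Consequently
\[
 44\sum_ix_i=\rho\cdot d^1-e\cdot x<-4.35+3.3<0 .\qedhere
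\]
\end{proof}

\subsection{Checkerboard test functions}

The relation \(T_j\chi=-\chi\) gives
\begin{equation}\label{eq:modulated}
 \dv_h(\chi\bm g)=\frac h2\chi\sum_iM_i\delta_j\delta_lg_i,\qquad
 (\bm z,\chi\bm g)_h=\frac h2\bigl(\chi,\delta_1(\bm z\cdot\bm g)\bigr)_h .
\end{equation}
Near the checkerboard frequency, the gradient and the divergence are thus replaced by
\[
 \Hc q=(\partial_2\partial_3q,\ \partial_1\partial_3q,\ \partial_1\partial_2q),\qquad
 \Hc^*\bm g=\sum_i\partial_j\partial_lg_i .
\]
The analogue of \eqref{eq:I} is
\begin{equation}\label{eq:J}
 (J_h\bm g)_i=\chi M_jM_lB_ig_i,\qquad \dv_hJ_h\bm g=\frac h2\chi\mathcal M\Hc^*\bm g .
\end{equation}
We use the coordinates \(y'=(y_1,y_2)\) and \(\xi=\bm\nu\cdot y\). The derivatives with respect to \(y'\) at fixed \(\xi\) are \(X_i=\partial_i-k^{-1}\partial_3\), \(i=1,2\). Set
\[
 X=X_1X_2(X_1-X_2),
\]
and let \(1_+\) be the indicator function of \(\{\xi>0\}\).

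\begin{lemma}[Checkerboard envelope]\label{lem:envelope}
Let \(\phi\in C_c^\infty(\R^2)\) and \(N\ge0\). There is \(q\in C_c^\infty(\R^3)\), supported in any prescribed neighborhood of \(\operatorname{supp}\phi\times\{\xi=0\}\), such that \(\bm g=\Hc q\) satisfies
\[
 \bm g|_{\xi=0}=k(X\phi)\bm t,\qquad \Hc^*(1_+\bm g)=1_+\Hc^*\bm g,\qquad \Hc^*\bm g=O(|\xi|^N).
\]
\end{lemma}

\begin{proof}
Take \(q=\sum_{j\le N+3}q_j(y')\xi^j/j!\) near \(\xi=0\), cut off in \(\xi\), with
\[
 q_0=(X_1+X_2)\phi,\qquad q_1=-2X_1X_2\phi,\qquad q_2=X_1X_2(X_1+X_2)\phi .
\]
Since \(\partial_i=X_i+\partial_\xi\) for \(i=1,2\) and \(\partial_3=k\partial_\xi\), the trace of \(\bm g\) is
\[
 \bigl(k(q_2+X_2q_1),\ k(q_2+X_1q_1),\ q_2+(X_1+X_2)q_1+X_1X_2q_0\bigr)=k(X\phi)\bm t .
\]
The distribution \(\Hc^*(1_+\bm g)-1_+\Hc^*\bm g\) consists of a double and a single layer on \(\xi=0\). The double layer has density \(kg_1+kg_2+g_3=0\). The single layer has density \((2k^2+1)q_3\) plus derivatives of \(q_0,q_1,q_2\), and we choose \(q_3\) to cancel it. Finally, \(\Hc^*\Hc\) equals \((2k^2+1)\partial_\xi^4\) plus terms of lower order in \(\partial_\xi\). Thus \(q_4,\dots,q_{N+3}\) can be chosen successively to cancel the first \(N\) Taylor coefficients of \(\Hc^*\bm g\).
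\end{proof}

\subsection{Divergence in the mean-square norm}

A flat piece of the boundary converts shear coherently over a fixed area. The Stokes solution is smooth up to the relative interior of such a piece.

\begin{theorem}[Flat boundary piece]\label{thm:flat}
Suppose that, in some open ball, \(\Omega\) coincides with a half-space with inner normal \(\bm\nu\). Let \(\Gamma\) be the part of \(\partial\Omega\) in that ball, and assume
\begin{equation}\label{eq:generic}
 X(\partial_{\bm\nu}\bm u\cdot\bm t)\not\equiv0\quad\text{on }\Gamma .
\end{equation}
Then there is \(c>0\) such that, for all small \(h\) and all \(\lambda\ge h^{-2}\),
\begin{equation}\label{eq:flat}
 \norm{\sig_h}\ge c\min\{h^{-1},\lambda h^3\}.
\end{equation}
For fixed \(0<\epsilon<1\) and \(K\ge7\), and for \(h^{-7}\le\lambda\le h^{-K}\), a lower bound \(ch^{-1}\) holds even for the norm over \(\{y\in\Omega:\dist(y,\partial\Omega)>h^\epsilon\}\).
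\end{theorem}

\begin{proof}
Let \(\Gamma\subset\{\xi=0\}\). By \eqref{eq:generic} there is \(\phi\) with small support in \(\Gamma\) such that \(\int_\Gamma(\partial_{\bm\nu}\bm u\cdot\bm t)X\phi\ne0\). Take \(q\) and \(\bm g\) from Lemma~\ref{lem:envelope}, and put
\[
 \psi=g_1,\qquad \bm w=(\partial_2,-\partial_1,0)(\xi\psi).
\]
Then \(\dv\bm w=0\) and \(\bm w=\bm g=\psi\bm t\) on \(\Gamma\). Number the levels so that \(m=1\) is the first occupied one. We translate these functions by less than \(h\), so that their plane \(\xi=0\) is the level \(m=0\). This does not affect the limits below.

\emph{Step 1: the test function.} Besides \(I_h\) and \(J_h\) we use
\[
 K_h\Psi=h(M_1\delta_2\Psi,\,-M_2\delta_1\Psi,\,0),\qquad \dv_hK_h\Psi=0 .
\]
Identify a sequence with its generating function in \(\zeta\). Direct calculation gives \(I_h(1_+\bm t)=\mathcal I\bm t\) and \(J_h(1_+\bm t)=\mathcal J\bm t\), where
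\[
 \mathcal I=\frac{\zeta(1+\zeta)^2(1+\zeta+\dots+\zeta^{k-1})}{4k(1-\zeta)},\qquad
 \mathcal J=-\frac{\zeta(1-\zeta)(1-\zeta^k)}{4(1+\zeta)} .
\]
For a layered scalar \(\varphi\), we have \(K_h\varphi=\frac12(1-\zeta^2)\varphi\,\bm t\). The function \(\mathcal I\) has a simple pole at \(1\) and vanishes at \(-1\), and conversely for \(\mathcal J\). Hence there are real polynomials \(F_1,F_2\) of degree at most one such that \(V-F_1\mathcal I-F_2\mathcal J\) is regular and vanishes at \(\pm1\). They satisfy \(F_1(1)=c_*\) and \(F_2(-1)=\alpha^{-1}\). Thus
\[
 V=F_1\mathcal I+F_2\mathcal J+\tfrac12(1-\zeta^2)\varphi,
\]
where \(\varphi_m\) decays exponentially and vanishes for \(m\le0\). Define
\[
 \bm v=F_1(T_1)I_h(1_+\bm w)+F_2(T_1)J_h(1_+\bm g)+K_h(\varphi\psi).
\]
Each term vanishes for \(m\le0\), so \(\bm v\) is an admissible test function. By \eqref{eq:I}, \eqref{eq:J}, Lemma~\ref{lem:envelope} and \(\dv(1_+\bm w)=0\),
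\begin{equation}\label{eq:smalldiv}
 \dv_h\bm v=\frac h2F_2(T_1)\bigl[\chi\mathcal M(1_+\Hc^*\bm g)\bigr]=O\bigl(h(|\xi|+h)^N\bigr).
\end{equation}

\emph{Step 2: the shear term.} Let \(\bm v^b=F_1(T_1)I_h\bm w+F_2(T_1)J_h\bm g\) on the whole lattice, without truncation. Near the wall \(\bm v^b=(c_*+\alpha^{-1}\chi)\psi\bm t+O(h)\), and on the occupied sites \(\bm v=\bm v^b+r_m\psi\bm t+O(h\vartheta^m)\). If \(\psi\) is frozen and the error terms are dropped, Lemma~\ref{lem:wall} shows that \(h^2A_h\bm v\) and \(h^2A\bm v^b\) both equal \(\chi\psi\bm t\). Therefore
\[
 A_h\bm v-A\bm v^b=O(h^{-1}\vartheta^m)\quad\text{on }\Lambda_h,
\]
and this difference is supported near \(\operatorname{supp}q\). There \(\norm{\vartheta^{m/2}}_h\lesssim h^{1/2}\). Summing differences from the wall gives \(\norm{\vartheta^{m/2}\bm u_h}_h\lesssim h\norm{\nabla\widetilde{\bm u}_h}\). Replacing \(s_\lambda\) by \(s_\infty\) costs \(O(\lambda^{-1}h^{-1})\). Hence
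\[
 s_\lambda(\bm u_h,\bm v)=(\bm u_h,A\bm v^b)_h+O(h^{1/2}).
\]
By \eqref{eq:consistency} and Lemma~\ref{lem:disp}, the contribution of the first part of \(\bm v^b\) tends to \(2c_*(\eps(\bm u),\eps(\bm w))_\Omega\). For the second part, Taylor expansion and the adjoint of the first identity in \eqref{eq:modulated} give
\[
 AF_2(T_1)J_h\bm g=2h^{-3}\dv_h^\trans(\chi q)+h^{-1}\chi\bm R_h .
\]
Indeed, both sides have the leading term \(h^{-2}\chi\bm g\). The remainders \(\bm R_h\) are bounded in \(C^2\) and have bounded support. By Lemma~\ref{lem:disp}, the piecewise constant functions \(\delta_1(\bm u_h\cdot\bm R_h)\) are precompact in \(L^2\) as \(h\to0\), while \(\chi\) tends weakly to zero. The second identity in \eqref{eq:modulated} then shows that \(h^{-1}(\bm u_h,\chi\bm R_h)_h\to0\).

\emph{Step 3: conclusion.} The load term tends to \(c_*(\bm f,\bm w)_\Omega\). Inserting these limits in \eqref{eq:scheme} and applying Green's formula to the Stokes solution, we obtain
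\begin{equation}\label{eq:limit}
 (p_h,\dv_h\bm v)_h+\frac{2}{\lambda h^3}(\omega p_h,\chi q)_h\longrightarrow
 \frac{c_*k}{|\bm\nu|}\int_\Gamma(\partial_{\bm\nu}\bm u\cdot\bm t)X\phi\ne0,
\end{equation}
uniformly in \(\lambda\ge h^{-2}\). By \eqref{eq:smalldiv}, the left-hand side is \(O(h+\lambda^{-1}h^{-3})\norm{p_h}_h\). Assumption~\ref{ass:shear}(iv) gives \eqref{eq:flat}.

If \(h^{-7}\le\lambda\le h^{-K}\), then \(\norm{p_h}_h\lesssim\lambda^{1/2}\) makes the second term of \eqref{eq:limit} \(O(h^{1/2})\). The blocks within distance \(2h^\epsilon\) of the boundary contribute \(O(h^{1+\epsilon N-K/2})\) to the first term. For large \(N\), the limit must therefore come from the remaining blocks.
\end{proof}

The loads violating \eqref{eq:generic} form a closed subspace of \(C^\infty\). To see that it is proper, take \(\bm u=(\partial_2,-\partial_1,0)(\xi^2\Psi)\), where \(\Psi\) is smooth, compactly supported in the ball, and not identically zero on \(\Gamma\). Then \eqref{eq:generic} holds, because \(X\) is injective on compactly supported functions. This field solves \eqref{eq:pde} with \(\bm f=-\Delta\bm u\) and \(p=0\) for every \(\lambda\). Note also that \(\omega p_h\) lies in the range of \(\dv_h\). The divergent pressure is thus already orthogonal, with the weight \(\omega\), to all exact checkerboard modes.

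\subsection{Divergence in the maximum norm}

On a curved boundary, the voxel surface consists of terraces of width about \(h^{1/2}\) near a point with normal \(\bm\nu\). The wall constant changes sign from one terrace to the next. We exploit a single step between terraces.

\begin{theorem}[Curved boundary]\label{thm:curved}
Let \(\Omega\) be a smooth convex body with positive principal curvatures, and let \(y_0\) be the boundary point with inner normal \(\bm\nu\). If \(\partial_{\bm\nu}\bm u(y_0)\cdot\bm t\ne0\), then for every \(\epsilon>0\) there is \(c>0\) such that
\[
 \norm{\sig_h}_{L^\infty}\ge c\,h^{-1/2+\epsilon}
\]
for all small \(h\) and all \(\lambda\ge h^{-2}\).
\end{theorem}

\begin{proof}
Fix \(0<\epsilon<\frac18\), and put
\[
 P=\max|p_h|+\norm{\nabla\widetilde{\bm u}_h}_{L^\infty},\qquad \ell=h^{1/2+\epsilon},\qquad L=\ell h^{-\epsilon}.
\]
An inverse estimate, Korn's inequality in \(L^{3/\epsilon}(\R^3)\) and Assumption~\ref{ass:shear}(i), (iv) give \(P\lesssim h^{-\epsilon}\norm{\sig_h}_{L^\infty}\). Since \(\epsilon\) is arbitrary, it suffices to prove
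\begin{equation}\label{eq:goal}
 \ell^2\lesssim(1+P)hL .
\end{equation}

\emph{Step 1: two terraces.} Near \(y_0\) the body is \(\{\xi>\Phi(y')\}\), where \(\Phi\) has a nondegenerate minimum. Let the level \(m=0\) be \(\xi=\xi_0\), with \(h\le\xi_0-\min\Phi<2h\). On the convex curve \(\mathcal C=\{\Phi=\xi_0\}\) we have \(|\nabla\Phi|\simeq h^{1/2}\). Choose a boundary point \(y_*\) over \(\mathcal C\) at which \(\nabla\Phi\) is a positive multiple of \((1,-1)\). Within distance \(O(\ell)\) of \(y_*\) we have \(|\Phi-\xi_0|<h\). There the occupied levels are \(m\ge1\) where \(\Phi\ge\xi_0\), and \(m\ge0\) where \(\Phi<\xi_0\). The wall profiles of the two terraces are \(V_m\) and
\[
 -V_{m+1}=\alpha^{-1}(-1)^m-c_*-r_{m+1}.
\]

The distribution \(X\operatorname{sign}(y_1-y_2)\) is nonzero, so we can fix \(\phi\) with \(\int\operatorname{sign}(y_1-y_2)X\phi\neq0\). Let \(q^1\) be given by Lemma~\ref{lem:envelope}, and set \(q=\ell^2q^1((\cdot-y_*)/\ell)\) and \(\bm g=\Hc q\). Then \(\bm g=\psi(y')\bm t\) on \(\xi=\xi_0\). Let \(\eta(y')\) be a mollification of \(\operatorname{sign}(\Phi-\xi_0)\) on the scale \(h\). Since \(\ell\ll h^{1/2}\), the curve \(\mathcal C\) becomes straight on the scale \(\ell\), and \(|\int\eta\psi\,dy'|\simeq\ell^2\).

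\emph{Step 2: the smooth part.} Let \(\bm b=c_*\eta\psi\bm t\) on \(\partial\Omega\) near \(y_*\), and \(\bm b=0\) elsewhere on \(\partial\Omega\). For \(r>1\), interpolation between \(W^{1,r}\) and \(W^{2,r}\) gives
\[
 \norm{\bm b}_{W^{2-1/r,r}(\partial\Omega)}\lesssim\ell(h^2\ell)^{1/r-1}\le L
\]
if \(r\) is close to one. Since the outer unit normal \(\bm n\) satisfies \(\bm t\cdot\bm n=O(h^{1/2})\) on the support of \(\bm b\), the flux of \(\bm b\) is \(O(h^{1/2}\ell^2)=O(h\ell)\). Solve
\[
 \dv(2\eps(\bm w)+\pi\Id)=0,\qquad \dv\bm w=\text{const}=O(h\ell),\qquad \bm w|_{\partial\Omega}=\bm b,\qquad \textstyle\int_\Omega\pi=0 .
\]
On a smooth domain, the norm of \((\bm w,\pi)\) in \(W^{2,r}\times W^{1,r}\) is bounded by the above norm of \(\bm b\); apply \cite[Theorem~IV.6.1]{galdi} after subtracting a dilation. After extension to \(\R^3\), we have \(\norm{\bm w}_{W^{2,1}}+\norm{\pi}_{W^{1,1}}\lesssim L\). Let \(\mathcal S\) be a strip of width \(O(h)\) about \(\partial\Omega\), and extend \(\bm b\) to it as a constant along normals. The trace inequality gives
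\begin{equation}\label{eq:strip}
 \norm{\nabla\bm w}_{L^1(\mathcal S)}+\norm{\pi}_{L^1(\mathcal S)}\lesssim hL,\qquad
 \norm{\bm w-\bm b}_{L^1(\mathcal S)}\lesssim h^2L .
\end{equation}
Since \((\eps(\bm u),\eps(\bm w))_\Omega=0\), Green's formula yields \((\bm f,\bm w)_\Omega=-\int_{\partial\Omega}\sig\bm n\cdot\bm b+O(h\ell)\). At \(y_0\) we have \(\sig\bm n\cdot\bm t=\partial_{\bm n}\bm u\cdot\bm t\ne0\). Hence \(|(\bm f,\bm w)_\Omega|\simeq\ell^2\).

\emph{Step 3: the test function.} Put \(\bm v^b=\bm w_h+\alpha^{-1}\chi\bm g\), with the cube means \(\bm w_h\) of \eqref{eq:consistency}. On the occupied sites let \(\bm v=\bm v^b+\hat r\psi\bm t\). Here \(\hat r=r_m\) where \(\Phi\ge\xi_0\) and \(\hat r=-r_{m+1}\) elsewhere, except that \(\hat r=0\) for \(m>h^{-1/4}\). Then
\begin{equation}\label{eq:load}
 |(\bm f_h,\bm v)_h|=|(\bm f,\bm w)_\Omega|+O(\ell^3+hL)\simeq\ell^2 .
\end{equation}
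Let \(E\) denote either \(h^2|A_h\bm v-A\bm v^b|\) on the occupied sites, or \(h|\dv_h(\bm v-\bm v^b)|\) on the blocks with an occupied corner. We claim that
\begin{equation}\label{eq:defect}
 h^3\sum_y\bigl(1+h^{-1}\dist(y,\partial\Omega)\bigr)E(y)\lesssim h^2L .
\end{equation}
By Lemma~\ref{lem:wall}, \(E\) would vanish inside a terrace if \(\psi\) were constant, \(\bm g=\psi\bm t\) and \(\bm w_h=\bm b\). On the rest of the boundary it would vanish if \(\bm w_h=\bm b=0\). Apart from the exponentially small truncation of \(\hat r\), there are three sources of error. The variation of \(\bm g\) and \(\psi\) contributes \(O(\vartheta^mh/\ell)\) over an area \(O(\ell^2)\). The sites whose projection \(y'\) is within \(O(h)\) of \(\mathcal C\) contribute \(O(\vartheta^m)\) over an area \(O(h\ell)\). Each of these adds \(O(h^2\ell)\) to the sum. The difference \(\bm w_h-\bm b\) enters only near the boundary, and adds \(O(h^2L)\) by \eqref{eq:strip} and \(\norm{\nabla\bm b}_{L^1(\partial\Omega)}\lesssim\ell\). This proves \eqref{eq:defect}.

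We have \(|\bm u_h|\lesssim P(h+\dist(y,\partial\Omega))\) and \(\norm{\nabla\widetilde{\bm v}}_{L^1}\lesssim L\). Thus \eqref{eq:scheme} and \eqref{eq:defect} imply
\begin{equation}\label{eq:bulk}
 (\bm f_h,\bm v)_h=(\bm u_h,A\bm w_h)_h+\alpha^{-1}(\bm u_h,A(\chi\bm g))_h+(p_h,\dv_h\bm v^b)_h+O(PhL).
\end{equation}

\emph{Step 4: the bulk terms.} By \eqref{eq:consistency}, the first term is \(2(\eps(\widetilde{\bm u}_h),\eps(\bm w))+O(PhL)\). Since \(|\dv_h\bm u_h|\le P/\lambda\), replacing \(\pi\) by its block means shows that \((\pi,\dv\widetilde{\bm u}_h)=O(PhL)\). It remains to estimate \((2\eps(\bm w)+\pi\Id,\nabla\widetilde{\bm u}_h)\). Its part outside \(\Omega\) is \(O(PhL)\) by \eqref{eq:strip}. Its part inside \(\Omega\) is a boundary integral, which is \(O(PhL)\) because \(|\widetilde{\bm u}_h|\lesssim Ph\) on \(\partial\Omega\).

For the second term, let \(\hat q(y)\) be the value of \(q\) at the center of \(Q_y\). Both \(A\) and \(\dv_h^\trans\) are then centered, so their expansions have no first-order terms:
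\[
 \alpha^{-1}A(\chi\bm g)=2h^{-3}\dv_h^\trans(\chi\hat q)+\ell^{-2}\chi\bm R_h,\qquad |\bm R_h|+\ell|\nabla\bm R_h|\lesssim1 .
\]
The remainder is supported within \(O(\ell)\) of \(y_*\), where \(|\bm u_h|\lesssim P\ell\). By the second identity in \eqref{eq:modulated}, the term is therefore \(O(P\lambda^{-1}h^{-3}\ell^5+Ph\ell)=O(Ph\ell)\).

For the third term, \(|\dv_h(\chi\bm g)|\lesssim h\ell^{-2}\) on a volume \(O(\ell^3)\). The discrete \(L^1\) norm of \(\dv_h\bm w_h\) over the blocks with an occupied corner is \(O(hL)\), by \(\dv\bm w=O(h\ell)\) in \(\Omega\), \eqref{eq:strip} and the Poincar\'e inequality. Hence the right-hand side of \eqref{eq:bulk} is \(O(PhL)\), and \eqref{eq:load} gives \eqref{eq:goal}.
\end{proof}

On the unit ball, the theorem applies to \(\bm f=10\,\bm e_3\times y\). The exact solution is \(\bm u=(1-|y|^2)\,\bm e_3\times y\), with \(p=0\), for every \(\lambda\).

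\section{Uniform convergence of the cell-averaged stress}\label{sec:average}

For the multipoint scheme, the divergent component can be removed locally. A bar denotes the mean over each cell. In this section \(\Omega_h\) is any Lipschitz domain made of cells, \(\bm f\in L^2\), and \((\bm u,p,\sig)\) solves \eqref{eq:pde} on \(\Omega_h\) itself. Let \(\beta\) be the inf--sup constant of the continuous divergence on \(H_0^1(\Omega_h)\). For an interaction region \(\D\), let \(\D^+\) be the union of the cells that meet it, and put
\[
 \mathcal E^2=h^2\norm{\bm f}^2+\sum_\D\min_{\underline\tau,\,c}\bigl(\norm{\nabla\bm u-\underline\tau}_{\D^+}^2+\norm{p-c}_{\D^+}^2\bigr),
\]
where the minimum is taken over constants.

\begin{theorem}[Cell averages do not lock]\label{thm:average}
There is an absolute constant \(C\) such that, for all \(\lambda\ge1\), the multipoint scheme satisfies
\[
 \norm{\nabla\bm u-G\bm u_h}+\norm{\operatorname{dev}(\sig-\sig_h)}\le C\mathcal E,\qquad
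 \norm{\sig-\overline{\sig_h}}\le C(1+\beta^{-1})\mathcal E .
\]
If \(\bm u\in H^2\) and \(p\in H^1\), then \(\mathcal E\le Ch(|\bm u|_{H^2}+|p|_{H^1})\).
\end{theorem}

\begin{proof}
Let \((\Pi\bm w)_i\) be the mean of \(w_i\) over the two faces of a cell that are normal to \(\bm e_i\). This is \(I_h\) shifted by half a cell. For \(\bm w\in H_0^1(\Omega_h)\), identity \eqref{eq:I} gives
\begin{equation}\label{eq:commute}
 \int_\D\tr G\Pi\bm w=\frac18\int_{\D^+}\dv\bm w .
\end{equation}
The zero boundary value in the definition of \(G\) is also the mean of \(\bm w\) over the boundary face. With this interpretation, \(G\Pi\) is exact for affine fields. The Bramble--Hilbert lemma on the finitely many shapes of \(\D^+\) yields \(\norm{G\Pi\bm w}\lesssim\norm{\nabla\bm w}\) and \(\norm{G\Pi\bm u-\nabla\bm u}\lesssim\mathcal E\). By Lemma~\ref{lem:local} and \eqref{eq:commute}, the discrete stress of \(\Pi\bm u\) is \(\sig^*=S_\lambda G\Pi\bm u+p^*\Id\), where \(p^*\) is the mean of \(p\) over \(\D^+\). Hence \(\norm{\sig^*-\sig}\lesssim\mathcal E\).

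We estimate the consistency error with a conforming companion, as in \cite{gudi}. Given a discrete \(\bm v\), take the trilinear field on the cells whose vertex values are the means of the incident cell values, or zero on the boundary. Add face bubbles so that its mean over each interior face is the mean of the two adjacent cell values. The resulting \(\bm v^c\in H_0^1(\Omega_h)\) satisfies
\[
 \overline{\nabla\bm v^c}=\overline{G\bm v},\qquad \norm{\nabla\bm v^c}+h^{-1}\norm{\bm v^c-\bm v}\lesssim\norm{G\bm v}.
\]
Consequently,
\[
 (\sig^*-\sig_h,G\bm v)=(\sig^*-\overline{\sig},G\bm v)-(\sig-\overline{\sig},\nabla\bm v^c)+(\bm f,\bm v^c-\bm v)=O(\mathcal E)\norm{G\bm v}.
\]
Taking \(\bm v=\Pi\bm u-\bm u_h\) and using coercivity proves the first estimate.

It follows that \(e=p^*-p_h\) satisfies \(|(e,\tr G\bm v)|\lesssim\mathcal E\norm{G\bm v}\) for all \(\bm v\). With \(\bm v=\Pi\bm w\), identity \eqref{eq:commute} turns this into \(|(\overline e,\dv\bm w)|\lesssim\mathcal E\norm{\nabla\bm w}\). Since \(e\) has mean zero, \(\norm{\overline e}\lesssim\beta^{-1}\mathcal E\), which proves the second estimate. The last assertion is the Poincar\'e inequality on \(\D^+\).
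\end{proof}

Consider the cut cube \(\Omega=\{y\in(0,1)^3:y_1+y_2+3y_3>\frac12\}\), with cells aligned with the unit cube and \(h\le\frac14\). Its voxel domains are star-shaped with respect to a fixed ball in \((\frac34,1)^3\). Indeed, along a segment toward this ball, either all coordinates increase or one of them stays above \(\frac34\). Hence \(\beta\) is bounded below \cite[Lemma~III.3.1]{galdi}. For a load satisfying \eqref{eq:generic} and \(\lambda\ge h^{-4}\), the exact stress on \(\Omega_h\) and the averaged stress \(\overline{\sig_h}\) thus remain bounded in \(L^2\), whereas \(\norm{\sig_h}\ge c/h\). The divergence is produced by the discretization and is not present in the elasticity problem on the staircase domain.

\section{Concluding remarks}

Uniform convergence of the displacement does not carry over to the stress of a symmetric collocated scheme. A topological obstruction forces a spurious wave, and for the eight-point schemes considered here a voxel boundary excites that wave even when the solution is smooth. The lower bounds require \(\lambda/\mu\) to grow as the grid is refined, and they require an oblique or curved boundary. They are therefore compatible with the experiments of \cite{fuzhong}, and they show that tests on a grid-aligned cube cannot certify the recovered stress on other geometries. For the multipoint scheme, cell averaging gives a reliable stress without changing the linear system or its preconditioner. We have not proved matching upper bounds for the raw stress, and its \(L^2\) behavior on a ball remains open.

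\end{document}
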